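# Extremal Samples for the Mallows Kernel on Permutations

Claude

*Autonomous unpublished manuscript*

## Overview

Jiao and Vert [9] proved that the Mallows kernel $e^{-\lambda n_d}$ on $\mathbb S_n$ is positive definite. This paper asks how small an eigenvalue of its Gram matrix on $N$ distinct rankings can be, and answers with bounds that do not depend on the number $n$ of items.

- For every $\lambda>0$, all eigenvalues are at least $N^{-\gamma}$, where $\gamma=\max\{1,-\log_2(1-e^{-\lambda})\}$. This exponent is optimal whenever $\log N=o(n)$.
- The worst sample changes shape at $\lambda=\log 2$. With $n$ unrestricted, we find the exact minimum and all minimizers in two cases. They are *cubes* when $\lambda\le\log2$ and $N$ is a power of two. They are *stars* when $\lambda>\log 2$ and $N$ is large in terms of $\lambda$.
- If $\lambda$ may be as small as a constant divided by the least distance in the sample, no polynomial bound holds. The worst case is then $N^{-\Theta(\log\log N)}$.

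## Mallows Kernel for Distinct Rankings

Let $n_d(\sigma,\sigma')$ count the pairs of items on which two rankings disagree. A *sample* is a set $A\subset\mathbb S_n$ of $N$ distinct rankings. For $\lambda>0$, write $\mu(A)$ for the least eigenvalue of its Gram matrix
$$K_A=\big(e^{-\lambda n_d(\sigma,\sigma')}\big)_{\sigma,\sigma'\in A}.$$
Throughout, $\log$ is the natural logarithm and
$$q=e^{-\lambda},\qquad s=\sqrt{1-q^2},\qquad \rho=q^2/s^2,\qquad \gamma_0=-\log_2(1-q),\qquad \gamma=\max\{1,\gamma_0\}.$$

Two kinds of samples will be extremal.

- A *cube* consists of the $2^k$ rankings obtained from one ranking by swapping any subset of $k$ fixed disjoint pairs of consecutively ranked items. It exists when $n\ge2k$.
- A *star* consists of one ranking, its centre, and $N-1$ rankings at distance one from it. It exists when $n\ge N$.

**Theorem 1** (Main Theorem)**.** *Fix $\lambda>0$. Let $A\subset\mathbb S_n$ be a sample of size $N$, with $n$ arbitrary.*

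*(a) We have $\mu(A)\ge N^{-\gamma}$. If $N\to\infty$ and $\log N=o(n)$, the minimum of $\mu$ over samples of size $N$ in $\mathbb S_n$ is $N^{-\gamma+o(1)}$.*

*(b) If $\lambda\le\log2$, then $\mu(A)=N^{-\gamma}$ if and only if $A$ is a cube.*

*(c) If $\lambda>\log 2$, there is $N_0(\lambda)$ such that, for $N\ge N_0(\lambda)$,*
$$\mu(A)\ \ge\ \mu_*(N):=1+\tfrac12(N-2)q^2-\sqrt{\tfrac14(N-2)^2q^4+(N-1)q^2},$$
*with equality if and only if $A$ is a star. Moreover $\mu_*(N)\sim(e^{2\lambda}-1)/N$.*

We prove (a) and (b) now, and (c) in the next section.

*Proof of (a) and (b).* **Reduction to binary strings.** As in [9], record the order of each pair of items by one bit. This turns $n_d$ into the Hamming distance $d$. We prove the lower bounds for all subsets of $\{0,1\}^m$ and all $m$, with kernel $q^{d(x,y)}$.

A star becomes a point together with $N-1$ of its neighbours, and a cube becomes a subcube. Conversely, suppose that the image of a sample is a subcube, and fix a ranking in the sample. Each free pair can be reversed alone, so its items are consecutive in that ranking. Two free pairs cannot share an item, since reversing both would create a cycle. Hence the sample is a cube.

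For $v:\{0,1\}^m\to\mathbb R$, put $Q(v)=\sum_{x,y}v(x)v(y)q^{d(x,y)}$. Norms $\|v\|_r$ refer to counting measure. Fixing one coordinate gives two *sections* $v_0,v_1$ on $\{0,1\}^{m-1}$, and expanding shows that
$$Q(v)=q\,Q(v_0+v_1)+(1-q)\big(Q(v_0)+Q(v_1)\big)=Q(v_0+qv_1)+s^2Q(v_1).\tag{1}$$
Following the scheme of Bonami [2], we combine a two-point inequality with induction on $m$.

**A two-point inequality.** For $a,b>0$,
$$(a^r+b^r)^{2/r}\le(a-b)^2+4^{1/r}ab\qquad(1\le r\le2),\tag{2}$$
and the reverse holds for $0<r\le1$. Inequalities of this type are classical (see [8]), and we include a proof.

Put $p=2/r$ and $\alpha=p-1$. By symmetry and homogeneity, take $a^r=e^t$ and $b^r=e^{-t}$ with $t\ge0$. The left side minus the right side is
$$(2\cosh t)^p-2\cosh pt+2-2^p.$$
This vanishes at $t=0$. With $w=e^{-2t}$, its derivative for $t>0$ is
$$p\,e^{pt}(1-w)\Big[(1+w)^\alpha-1-w\,\frac{1-w^\alpha}{1-w}\Big].$$
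For $0\le\alpha\le1$, Bernoulli's inequality gives
$$(1+w)^\alpha-1\le\alpha w\le w\,\frac{1-w^\alpha}{1-w}.$$
Both inequalities reverse for $\alpha\ge1$. This proves (2) and its reverse.

Now let $g\ge1$, $0<\beta<1$ and $u=2/(1+g)\le1$. Hölder's inequality and the reverse of (2) give
$$a^2\beta^{-g}+b^2(1-\beta)^{-g}\ \ge\ (a^u+b^u)^{2/u}\ \ge\ (a-b)^2+2^{1+g}ab.\tag{3}$$

**The lower bound.** Fix $1<r\le2$ and put $g=\max\{1,\gamma_0-1+2/r\}$, so that $(1-q)2^{1+g}\ge4^{1/r}$. We claim that
$$Q(v)\ge N^{-g}\|v\|_r^2\quad\text{whenever $v$ has $N\ge1$ nonzero entries.}\tag{4}$$
The case $r=2$ is the bound in (a). A value $r<2$ will be needed for (c).

The claim is clear for $m=0$, and follows directly from the induction hypothesis if one section vanishes. Otherwise let $a=\|v_0\|_r$ and $b=\|v_1\|_r$, and let $v_0$ have $\beta N$ nonzero entries. The function $v_0+v_1$ has at most $N$ nonzero entries and norm at least $|a-b|$. By (1), the induction hypothesis, (3) and (2),
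$$\begin{aligned}N^gQ(v)&\ge q(a-b)^2+(1-q)\big(a^2\beta^{-g}+b^2(1-\beta)^{-g}\big)\\&\ge(a-b)^2+(1-q)2^{1+g}ab\\&\ge(a^r+b^r)^{2/r}=\|v\|_r^2.\end{aligned}$$

**Equality.** The Gram matrix of a cube of size $N=2^k$ is $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)^{\otimes k}$. Its least eigenvalue is $(1-q)^k=N^{-\gamma_0}$, and $\gamma=\gamma_0$ when $\lambda\le\log2$.

Conversely, let $\mu(A)=N^{-\gamma}$, with eigenvector $v$. By (4), the support of $v$ is all of $A$. Take a coordinate that is not constant on $A$. Equality in the chain above, with $r=2$, forces
$$N^\gamma Q(v_0+v_1)=(a-b)^2.$$
If $v_0+v_1\ne0$, then (4) shows that it has $N$ nonzero entries and norm $|a-b|$. But it has $N$ nonzero entries only if the sections have disjoint supports, and its norm is then $\sqrt{a^2+b^2}$. Therefore $v_1=-v_0$. So $A$ is invariant under flipping each nonconstant coordinate, and is a subcube. This proves (b).

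**Optimality of the exponent.** The Gram matrix of a star acts as $s^2$ on vectors that vanish at the centre and sum to zero. On their orthogonal complement it acts as
$$\begin{pmatrix}1&q\sqrt{N-1}\\q\sqrt{N-1}&1+(N-2)q^2\end{pmatrix}.$$
This matrix has determinant $s^2$ and smaller eigenvalue $\mu_*(N)\le s^2$. A star therefore has least eigenvalue $\mu_*(N)$, and
$$\frac1{\mu_*(N)}=\frac{2+(N-2)q^2-\mu_*(N)}{s^2}=\rho N+2+o(1).\tag{5}$$

Let $\log N=o(n)$. By interlacing, enlarging a sample cannot increase $\mu$. For $\lambda\le\log 2$, it suffices to enlarge a cube of size $2^{\lfloor\log_2N\rfloor}$ to size $N$.

For $\lambda>\log2$, fix an integer $b\ge2$ and put $k=\lfloor\log_bN\rfloor$, so that eventually $kb\le n$. Take $k$ disjoint blocks of $b$ consecutive positions, and let the order within each block range independently over a star of size $b$. This gives $b^k\le N$ rankings whose Gram matrix is a tensor power, with least eigenvalue $\mu_*(b)^k$. Enlarge this sample to size $N$. By (5), $\log_b(1/\mu_*(b))\to1$ as $b\to\infty$, which completes (a). □

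The Kendall kernel admits no positive bound of this kind, since its feature vectors on a cube of size four are linearly dependent.

## Mallows Kernel for Stars

In this section $\lambda\ge\log2$, that is, $q\le1/2$. For a Gaussian process with Mallows covariance, the variance at $x\in A$ given the values on $A\setminus\{x\}$ is $1/(K_A^{-1})_{xx}$. We first show that stars minimize this variance for every $N$.

We use minimal interpolation in the reproducing kernel Hilbert space of $q^{d}$, whose norm is written $\|\cdot\|$. For a set $C$ of strings and a function $\varphi$ with restriction $\varphi_C$, put
$$T_C(\varphi)=\varphi_C^\top K_C^{-1}\varphi_C,\qquad T_\varnothing=0.$$

- $T_C(\varphi)$ is the least value of $\|F\|^2$ over functions $F$ that agree with $\varphi$ on $C$. The minimizer is orthogonal to every function vanishing on $C$.
- By (4), $T_C(\varphi)\le|C|\,\|\varphi_C\|_2^2$.
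- The function with sections $h$ and $qh+sh'$ has squared norm $\|h\|^2+\|h'\|^2$. This follows from $\left(\begin{smallmatrix}1&q\\q&1\end{smallmatrix}\right)=\left(\begin{smallmatrix}1&0\\q&s\end{smallmatrix}\right)\left(\begin{smallmatrix}1&q\\0&s\end{smallmatrix}\right)$.

**Theorem 2.** *If $\lambda\ge\log2$, then for every set $A$ of $N$ rankings or binary strings and every $x\in A$,*
$$(K_A^{-1})_{xx}\le1+\rho(N-1).$$
*Equality holds when $A$ is a star with centre $x$.*

*Proof.* **An interpolation inequality.** Let $A\subset\{0,1\}^m$ have sections $A_0,A_1\subset\{0,1\}^{m-1}$, and put $B=A_0\cup A_1$ and $I=A_0\cap A_1$. Let $v$ vanish outside $A$. Write $F_0,F_1,F_B,F_I$ for the minimal interpolants of the *same* function $v_0$ on $A_0,A_1,B,I$. Write $T_0,T_1,T_B,T_I$ for their squared norms. Set
$$\theta=2q^2,\qquad R=\rho T_I+\theta(T_1-T_I),\qquad\varepsilon=s^{-1}\sqrt{T_{A_1}(v_1)}.$$
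We claim that
$$T_A(v)\le T_0+(1+\varepsilon)\big[\theta(T_B-T_0)+R\big]+\varepsilon+\varepsilon^2.\tag{6}$$

The function $G=F_B-F_0$ vanishes on $A_0$, so $\|G\|^2=T_B-T_0$. Let $H$ be the minimal interpolant of $v_1/s$ on $A_1$, so that $\|H\|=\varepsilon$. Define
$$h=F_0+\theta G,\qquad h'=-\frac qs\big(F_1-(1-\theta)G\big).$$
On $A_0$ we have $h=v_0$. On $A_1$ we have $F_B=F_1$, and hence $qh+sh'=0$. So the function with sections $h$ and $qh+s(h'+H)$ agrees with $v$ on $A$, and
$$T_A(v)\le\|h\|^2+\|h'+H\|^2\le\|h\|^2+(1+\varepsilon)\|h'\|^2+\varepsilon+\varepsilon^2.$$

Here $\|h\|^2=T_0+\theta^2\|G\|^2$. Both $F_1-F_I$ and $G$ vanish on $I$, so they are orthogonal to $F_I$. By Cauchy–Schwarz and the identity $\rho(2-\theta)=\theta$,
$$\begin{aligned}\|h'\|^2&=\rho T_I+\rho\,\|F_1-F_I-(1-\theta)G\|^2\\&\le\rho T_I+\rho(2-\theta)\big(T_1-T_I+(1-\theta)\|G\|^2\big)\\&=R+\theta(1-\theta)\|G\|^2.\end{aligned}$$
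Combining these estimates proves (6).

**Induction on $m$.** The case $m=0$ is clear. For $m\ge1$, flip a coordinate if necessary so that $x=(x',0)$, and let $k=|A_1|$. Apply (6) to the indicator $v=e_x$, for which $\varepsilon=0$:
$$(K_A^{-1})_{xx}\le(1-\theta)T_0+\theta T_B+R.$$
If $x'\notin A_1$, then $R=0$, and the induction hypothesis for $A_0$ and $B$ gives the result.

If $x'\in A_1$, then $|B|\le N-1$. Also $T_I\ge1$, because the kernel has unit diagonal. Since $\rho\le\theta$, the induction hypothesis for $A_1$ gives
$$R\le\rho+\theta(T_1-1)\le\rho+\theta\rho(k-1).\tag{7}$$
Using the hypothesis for $A_0$ and $B$ as well, and $2\theta\le1$, we obtain
$$(K_A^{-1})_{xx}\le1+\rho(N-k-1)+\rho+2\theta\rho(k-1)\le1+\rho(N-1).$$

For a star, eliminating the centre leaves the Schur complement $s^2\,\mathrm{Id}$. Block inversion then gives $1+\rho(N-1)$ at the centre. □

*Proof of Theorem 1(c).* Now $q<1/2$. Let $\Lambda(N)$ be the maximum of $1/\mu(A)$ over all $N$-point subsets of $\{0,1\}^m$ and all $m$.

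This maximum is attained. By (1), deleting a coordinate cannot increase $\mu$ if the points remain distinct. Any $N$ points can be distinguished by at most $N-1$ coordinates, so only finitely many sets need to be considered.

The function $\Lambda$ is nondecreasing and $\Lambda(N)\le N$. By (5),
$$E(N):=\Lambda(N)-\rho N\ge2-o(1).\tag{8}$$
For each $N$ choose a maximizer $A^N$, taking one that is not a star whenever possible. Let $v$ be a unit eigenvector for its least eigenvalue. It suffices to show that $A^N$ is a star for all large $N$.

**Step 1: a coordinate with two large sides.** Suppose that a coordinate divides $A^N$ into parts of sizes $N-k\ge k\ge1$. Let $a,b$ be the Euclidean norms of the corresponding sections of $v$. Put $X=\Lambda(N)$, $Y=\Lambda(N-k)$ and $Z=\Lambda(k)$, so that $X\ge Y\ge Z$. By (1),
$$a^2+b^2=XQ(v)\ge q(a-b)^2+(1-q)\big(a^2X/Y+b^2X/Z\big).$$
Equivalently,
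$$2qab\ge(1-q)\big[a^2(X/Y-1)+b^2(X/Z-1)\big].$$
It follows that
$$(X/Y-1)(X/Z-1)\le\kappa:=\frac{q^2}{(1-q)^2}<1.$$
Indeed, for $ab>0$ this is the arithmetic–geometric mean inequality, and for $ab=0$ one factor must vanish.

Rearranging gives $X\le Y+Z-(1-\kappa)YZ/X$. In particular $X\le2Y$, and therefore $X\le Y+\frac{1+\kappa}2Z$.

Let $c=\limsup\Lambda(N)/N\in[\rho,1]$. Fix $\omega$ with $\frac{1+\kappa}2<\omega<1$, and an integer $M\ge2$ such that $\frac{1+\kappa}2\Lambda(k)\le\omega ck$ for all $k\ge M$. Call $N$ *split* if some coordinate has at least $M$ points of $A^N$ on each side. For split $N$ we have shown that
$$\Lambda(N)\le\Lambda(N-k)+\omega ck\quad\text{for some }M\le k\le N/2.\tag{9}$$

**Step 2: no such coordinate.** Let $N\to\infty$ through values that are not split and for which $A^N$ is not a star. We show that
$$E(N)\le E^*-\rho(1-4q^2)+o(1),\qquad\text{where }E^*=\max_{N-M\le j<N}E(j).\tag{10}$$

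Flip coordinates so that each equals $1$ at fewer than $M$ points of $A^N$. For every coordinate, (1) and (4) give
$$1/\Lambda(N)=Q(v)\ge s^2Q(v_1)\ge s^2\|v_1\|_2^2/M.$$
Thus $\|v_1\|_2\to0$ uniformly over the coordinates, and $\max_{y\ne0}|v(y)|\to0$.

Since $\gamma_0<1$, we can fix $r\in(1,2)$ with $\gamma_0-1+2/r\le1$. Then (4) gives $\|v\|_r^2\le N/\Lambda(N)=O(1)$, so
$$\sum_{y\ne0}v(y)^2\le\|v\|_r^r\,\max_{y\ne0}|v(y)|^{2-r}\to0.$$
Hence $0\in A^N$ for large $N$, and $\|v-e_0\|_2\to0$ after a choice of sign.

As $A^N$ is not a star, it contains a point with at least two ones. Apply (6) along a coordinate where this point equals $1$, and let $k=|A_1|$, so that $1\le k<M$. The quadratic forms $T_{A_1}(\cdot)$ and $T_I(\cdot)$ have operator norm at most $M$. Thus $\varepsilon\to0$, while $R$ is bounded and differs by $o(1)$ from its value for $e_0$. With $\theta'=(1+\varepsilon)\theta\to2q^2$, we get
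$$\Lambda(N)=T_{A^N}(v)\le(1-\theta')\Lambda(N-k)+\theta'\Lambda(|B|)+R+o(1).$$
There are two cases.

- If $0\notin A_1$, then $R=o(1)$. Since $\Lambda(|B|)\le\Lambda(N)$, we get $\Lambda(N)\le\Lambda(N-k)+o(1)$. Hence $E(N)\le E^*-\rho+o(1)$.
- If $0\in A_1$, then $k\ge2$ by the choice of coordinate, and $N-k\le|B|\le N-1$. By (7),
$$\begin{aligned}\Lambda(N)&\le E^*+\rho(N-k)+\rho+2\theta\rho(k-1)+o(1)\\&=E^*+\rho N-\rho(1-4q^2)(k-1)+o(1).\end{aligned}$$

Both cases give (10).

**Step 3: excluding other maximizers.** We finish in the manner of Simonovits' progressive induction [12]. Put $c'=\max\{\rho,\omega c\}$. For every large $N$, one of (5), (9) and (10) applies to $A^N$, and gives
$$\Lambda(N)-c'N\le\max\Big\{3,\ \max_{j<N}\big(\Lambda(j)-c'j\big)\Big\}.$$
So $\Lambda(N)-c'N$ is bounded above, and $c\le c'$. Since $\omega c<c$, this forces $c=c'=\rho$. In particular $E$ is bounded.

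Now (9) and (10) provide $\eta>0$ such that
$$E(N)\le\max_{N/2\le j<N}E(j)-\eta\tag{11}$$
for every large $N$ for which $A^N$ is not a star. When $A^N$ is a star, $E(N)=2+o(1)$. Therefore $\ell=\limsup E(N)$ satisfies $\ell\le\max\{2,\ell-\eta\}$, so $\ell\le2$.

If infinitely many $A^N$ were not stars, (11) would give $E(N)\le2-\eta+o(1)$ along them. This contradicts (8). □

## Mallows Kernel for Separated Rankings

A sample is *$\delta$-separated* if any two of its rankings are at distance at least $\delta>0$. When $\delta$ is large it is natural to take $\lambda$ of order $1/\delta$, and the exponent in Theorem 1 then grows with $\delta$. The next bound depends on $\lambda$ and $\delta$ only through their product.

**Theorem 3.** *Let $N\ge2$ and $L=\log_2N$.*

*(a) For every $\lambda>0$, every $\delta$-separated sample of size $N$ satisfies*
$$\mu(A)\ge\frac1N\big(1-e^{-\lambda\delta/L}\big)^L.$$

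*(b) Fix $\tau>0$. Let $\nu(N)$ be the infimum of $\mu(A)$ over all $n$, all $\lambda,\delta>0$ with $\lambda\delta\ge\tau$, and all $\delta$-separated samples of size $N$. As $N\to\infty$,*
$$\big(\tfrac12-o(1)\big)L\log L\ \le\ \log\frac1{\nu(N)}\ \le\ \big(1+o(1)\big)L\log L.$$

*Proof.* (a) We differentiate in the kernel parameter, as in the semigroup method of Gross [7]. Regard $A$ as a set of binary strings, and let $Q_t$ be the quadratic form of $e^{-td}$. For nonempty $C\subset A$, put
$$\psi_C(t)=\min\{Q_t(v):\operatorname{supp}v\subset C,\ \|v\|_1=1\},\qquad z(t)=\tfrac12\big(1-e^{-t\delta/L}\big).$$
We show by induction on $k=|C|$ that
$$\psi_C(t)\ge f(t):=z(t)^{\log_2k}\qquad\text{for all }t>0.$$
Taking $C=A$ and $t=\lambda$ then proves (a), because $\|v\|_1\ge\|v\|_2$. The case $k=1$ is clear.

Let $k\ge2$, and suppose that the inequality fails at $t_0$. The continuous function $\psi_C-f$ vanishes at $0$, so it attains a negative minimum over $[0,t_0]$ at some $t>0$. Let $v$ attain $\psi:=\psi_C(t)$. For $u\le t$ we have $Q_u(v)-f(u)\ge Q_t(v)-f(t)$, and so
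$$\partial_tQ_t(v)\le f'(t).\tag{12}$$
By the induction hypothesis, the support of $v$ is all of $C$.

We first show that $v$ is spread out. Lagrange's condition gives $K_Cv=\psi\operatorname{sgn}v$, with $K_C$ taken at parameter $t$. For $x\in C$ and $a=|v(x)|$, it follows that
$$\psi-2a\psi+a^2=Q_t\big(v-v(x)e_x\big)\le(1-a)^2,$$
where the inequality holds because all kernel entries lie in $[0,1]$. Thus $(1-\psi)(1-2a)\ge0$. Since $\psi<f(t)<1$, we get $\|v\|_\infty\le1/2$, and hence $\|v\|_2^2\le1/2$.

For each coordinate $j$ that is not constant on $C$, let $v_{j,0},v_{j,1}$ be the sections of $v$. Let $a_j,b_j$ be their $\ell_1$ norms, so that $a_j+b_j=1$. Since $d$ is a sum over coordinates,
$$\partial_tQ_t(v)=\sum_j\big[Q_t(v_{j,0})+Q_t(v_{j,1})-Q_t(v)\big],$$
$$\sum_ja_jb_j=\frac12\sum_{x,y}|v(x)||v(y)|\,d(x,y)\ge\frac\delta2\big(1-\|v\|_2^2\big)\ge\frac\delta4.$$

Write $z=z(t)$ and $g=-\log_2z>1$, so that $f(t)=k^{-g}$. The induction hypothesis and (3) give
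$$Q_t(v_{j,0})+Q_t(v_{j,1})\ge f(t)\big[(a_j-b_j)^2+2a_jb_j/z\big].$$
Also $Q_t(v)<f(t)(a_j+b_j)^2$. Subtracting and summing over $j$, we obtain
$$\partial_tQ_t(v)>f(t)\Big(\frac2z-4\Big)\frac\delta4=f(t)\,L\,\frac{z'(t)}{z}\ge f'(t).$$
This contradicts (12).

(b) The upper bound on $\log(1/\nu(N))$ follows from (a). For the lower bound, let $H_2$ be the binary entropy. Fix $0<\alpha<1/2$, and choose $0<\beta<1/2$ with $H_2(\alpha)<1-H_2(\beta)$. Put
$$m=\Big\lceil\frac L{1-H_2(\beta)}\Big\rceil,\qquad\delta=\lceil\beta m\rceil,\qquad\lambda=\tau/\delta.$$
A Hamming ball of radius $\beta m$ has at most $2^{H_2(\beta)m}$ points. Gilbert's greedy construction [6] therefore gives a $\delta$-separated set $A\subset\{0,1\}^m$ of size $N$. This set is realized by rankings, since $\{0,1\}^m$ is isometric to a cube in $\mathbb S_{2m}$.

Let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$. For large $N$, the number of sets $S$ with $|S|\le\alpha m$ is at most $2^{H_2(\alpha)m}<N$. So some $v$ supported on $A$, with $\|v\|_2=1$, is orthogonal to all the corresponding $\chi_S$.

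Put $p=(1-q)/2\le\tau/(2\beta m)$. Expanding the kernel one coordinate at a time gives
$$Q(v)=\sum_Sp^{|S|}(1-p)^{m-|S|}\Big(\sum_xv(x)\chi_S(x)\Big)^2\le2^mN\,p^{\alpha m}.$$
Since $L\le m=O(L)$, we get $\log(1/\mu(A))\ge\alpha L\log L-O(L)$. Letting $\alpha\uparrow1/2$ finishes the proof. □

## Sample-Size Bounds vs. Earlier Bounds

**On the symmetric group.** The main theorem of [9] gives $\mu(A)\ge0$. The same matrix occurs in the study of $q$-commutation relations, where Bożejko and Speicher [4] proved its positivity and Zagier [13] computed its determinant. Mania et al. [11] proved directly that $\mu(A)>0$, so that the kernel is universal. Bożejko [3] obtained a bound of the form $\mu(\mathbb S_n)\ge w(q)^n$ with an explicit $w(q)>0$.

Any bound inherited from the whole group is exponentially small in $n$, because a cube shows that $\mu(\mathbb S_n)\le(1-q)^{\lfloor n/2\rfloor}$. For fixed $\lambda$ and $\log N=o(n)$, Theorem 1 improves on every such bound by a factor exponential in $n$. For $A=\mathbb S_n$ and large $n$, the bound of [3] is the stronger one.

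**On binary strings.** Lovett and Zhang [10] and De, Saks and Tang [5] studied how much noise can shrink a function with $N$ nonzero values. At fixed noise level they obtained losses of $N^{O(\log\log N)}$ and $N^{O(1)}$ respectively. These results are the closest in spirit to Theorem 1(a). They concern the $\ell_1$ norm of the noisy function, and do not identify an optimal exponent or the extremal sets.

Bollobás, Lee and Letzter [1] showed that, for $103\le N\le m$, the star maximizes the adjacency spectral radius among $N$-vertex induced subgraphs of $\{0,1\}^m$. These graphs are bipartite, and $K_A=\mathrm{Id}+q\,\mathrm{Adj}(A)+O(q^2)$ for fixed $N$. Their theorem is therefore the first-order counterpart of Theorem 1(c) as $\lambda\to\infty$. Theorem 1(c) treats every fixed $\lambda>\log2$. This range cannot be enlarged, since for $\lambda\le\log2$ part (b) makes cubes the only minimizers at every power of two.

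## Conclusion

- For every $\lambda>0$, Mallows Gram matrices on $N$ distinct rankings satisfy $K_A\succeq N^{-\gamma}\,\mathrm{Id}$, whatever the number of items. No smaller exponent works for all $n$.
- With $n$ unrestricted, the minimizers are exactly the cubes when $\lambda\le\log2$ and $N$ is a power of two. They are exactly the stars when $\lambda>\log2$ and $N\ge N_0(\lambda)$. The proof does not give an explicit $N_0(\lambda)$.
- For $\lambda\le\log 2$ and other values of $N$, the minimum over all $n$ lies between $N^{-\gamma}$ and $N^{-\gamma}/(1-q)$. Its exact value is not determined here.
- For $\delta$-separated samples with $\lambda\delta\ge\tau$ and $\tau$ fixed, the worst least eigenvalue is $N^{-\Theta(\log\log N)}$. The constant in the exponent is determined within a factor of two.
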